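# Joint Convergence and Sharp Error Bounds for SAA-Regularized Multiproduct Pricing with Nonlinear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm chooses $K$ prices from a box, and demand follows the pure characteristics model. Sun, Su and Chen approximate this problem by regularizing the consumers' complementarity conditions with a parameter $\epsilon$ and taking a sample average approximation (SAA) of size $N$. They prove convergence when first $N\to\infty$ and then $\epsilon\downarrow0$. For integrable utilities that are continuous and strictly decreasing in price, we prove that the limits can be taken jointly, with no relation between $\epsilon$ and $N$. Under the same assumptions, the sampling error of the optimal value is $O(\sqrt{K/N})$, even though the uniform law of large numbers can fail. If the utilities are also bounded above, with price slopes bounded and bounded away from zero, we determine the worst-case order of the regularization error of the optimal value. In that case, for $\epsilon=1/N$ and large $N$, the solutions with prices not below cost lose $O(\sqrt{K/N})$ in expected profit, which is the minimax order.

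**Keywords** Stochastic linear complementarity problem · sample average approximation · regularization · sample compression · minimax rate

**Mathematics Subject Classification** 90B50 · 90C15 · 90C33

## 1 Introduction

In the pure characteristics demand model of Berry and Pakes [4], consumers differ in their tastes, and each takes her best option without an idiosyncratic logit shock. Pang, Su and Lee [14] describe these choices by linear complementarity problems (LCPs). The resulting profit function can be discontinuous in the prices. Sun, Su and Chen [15] apply to it the SAA-regularized method of Chen, Sun and Wets [6]. Their main result [15, Theorem 7] is
$$\lim_{\epsilon\downarrow0}\lim_{N\to\infty}\mathbb D(\mathcal P_{\epsilon,N},\mathcal P^*)=0\quad\text{w.p.1},\tag{1}$$
where $\mathcal P_{\epsilon,N}$ and $\mathcal P^*$ are the approximate and true solution sets and $\mathbb D$ is the deviation of one set from another. It assumes a compact set of tastes and differentiable, Lipschitz utilities with negative derivatives bounded away from zero. It gives no rate and no rule for choosing $\epsilon$. Because of the discontinuity, it also does not show that the computed prices earn nearly the optimal profit. Jiang and Chen [10] later treated distributionally robust versions of the demand estimation problem, again with an iterated limit.

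Finite-sample bounds are known for unregularized pricing with quasi-linear utilities $v_j-p_j$. Pseudo-dimension arguments [13, 3] give an error of order $\sqrt{K\log K/N}$. For independent values, Teng and Wang [17] obtain the rate $\sqrt{K/N}$ up to logarithms, with a matching lower bound. The pseudo-dimension approach rests on uniform convergence. Example 1 below shows that uniform convergence can fail under the hypotheses of (1), already for two products.

Let $\nu_{\epsilon,N}$ and $\nu^*$ be the approximate and true optimal values, and let $R$ be the largest feasible margin. Our contributions are as follows.

- For integrable utilities that are continuous and strictly decreasing in price (Assumption 1), we replace (1) by a joint limit (Theorem 1). Under the same assumption, the sampling error of the optimal value is $O(R\sqrt{K/N})$ for every distribution of tastes (Theorem 2).

- Suppose also that utilities are at most $\bar U$, that their slopes lie between two positive constants $\mu\le\Lambda$ in absolute value, and that the slopes of any one consumer differ by a factor of at most $\kappa$ (Assumption 2). For $\epsilon\bar U\le1/2$, with probability at least $1-\alpha$,
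$$|\nu_{\epsilon,N}-\nu^*|\le C\left(R\sqrt{\frac{K+\log(1/\alpha)}{N}}+\beta(\epsilon/\mu)+\epsilon\bar UR\right).$$
Here $C$ is an absolute constant and
$$\beta(\eta):=\min_{0\le s\le K}\Big\{\eta G_s+R\sum_{k=s+1}^K\frac1{k^2}\Big\},\qquad G_s:=\sum_{i=0}^{s-1}\kappa^i .\tag{2}$$
The same bound holds for the true profit lost by a solution after an explicit correction. We also bound the loss of uncorrected solutions (Theorem 3).

- For fixed $\alpha$, none of the three terms can be lowered in order. Moreover, for $N\ge K$ no pricing rule has a worst-case expected loss of smaller order than $R\sqrt{K/N}$ (Section 4).

Two facts replace uniform convergence. Every price vector is nearly dominated by a member of a small finite set, and every price vector can be improved on the sample to one that is determined by at most $K$ sampled consumers.

Section 2 states the problem. Section 3 describes the method and proves the theorems. Section 4 contains the lower bounds, and Section 5 concludes.

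## 2 The Multiproduct Pricing Problem

The firm sells products $1,\dots,K$ at marginal costs $c=(c_1,\dots,c_K)$. Other firms sell $J\ge0$ further products at fixed prices. The firm chooses $p$ from
$$P:=\{p\in\mathbb R^K:\underline p\le p\le\bar p\},\qquad \underline p\le c<\bar p .$$
Put $P_+:=\{p\in P:p\ge c\}$ and $R:=\max_j(\bar p_j-c_j)$.

A consumer has a random taste vector $\xi$ in a Borel set $\Xi\subseteq\mathbb R^d$. Her utility is $u_j(\xi,p_j)$ for $j\le K$, $u_j(\xi)$ for $j>K$, and zero if she buys nothing. Her purchase $y$ maximizes $y^Tu$ subject to $y\ge0$ and $\sum_jy_j\le1$. As in [15], the firm maximizes its expected profit over $p$ and over the solutions $y$, so ties are resolved in its favor.

We merge the alternatives that earn nothing into an option $0$, with
$$u_0(\xi):=\max\{0,u_{K+1}(\xi),\dots,u_{K+J}(\xi)\}.$$
The margins are $m_0(p):=0$ and $m_j(p):=p_j-c_j$. We write $u_j(\xi,p)$ for the utility of option $j\in\{0,\dots,K\}$ at prices $p$. For $\rho\ge0$ define
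$$A^\rho(\xi,p):=\Big\{j\in\{0,\dots,K\}:u_j(\xi,p)\ge\max_{0\le k\le K}u_k(\xi,p)-\rho\Big\},$$
$$\bar r^\rho(\xi,p):=\max_{j\in A^\rho(\xi,p)}m_j(p),\qquad \underline r^\rho(\xi,p):=\min_{j\in A^\rho(\xi,p)}m_j(p).$$
With $A:=A^0$ and $r:=\bar r^0$, the pricing problem is
$$\nu^*:=\max_{p\in P}f(p),\qquad f(p):=\mathbb E[r(\xi,p)],\tag{3}$$
and $\mathcal P^*$ is its solution set.

Throughout, $\xi^1,\xi^2,\dots$ are i.i.d. copies of $\xi$, and $\mathbb E_N$ is the average over the first $N$. The SAA of (3) has objective $f_N(p):=\mathbb E_N[r(\xi,p)]$ and optimal value $\nu_N$. When utilities are continuous in price, $r(\xi,\cdot)$ is bounded and upper semicontinuous. Hence $f$ and $f_N$ are upper semicontinuous and attain their maxima.

**Example 1** Let $K=2$, $J=0$, $P=[0,1]^2$ and $c=(1/4,3/4)$. Let $\xi$ be uniform on $[0,2\pi]$, and set
$$u_1=2-p_1+\frac{(1-p_1)^3}{20}\cos\frac{\xi}{1-p_1},\qquad u_2=2-p_2,$$
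with $u_1=1$ at $p_1=1$. Both utilities are continuously differentiable, with price derivatives in $[-3/2,-1/2]$, so the hypotheses of (1) hold. The price $(1,1)$ gives $\nu^*=\nu_N=3/4$.

At $p^n=(1-1/n,1-1/n)$, product 1 is bought exactly when $\cos n\xi\ge0$. Thus $f(p^n)=1/2-1/n$. By Dirichlet's simultaneous approximation theorem, every finite sample admits infinitely many $n$ with $\cos n\xi^i>0$ for all $i\le N$. For these $n$ we have $f_N(p^n)=3/4-1/n$.

Therefore $\sup_P|f_N-f|\ge1/4$ for every $N$ and every sample. Moreover, a price can be arbitrarily close to $\mathcal P^*$, and arbitrarily close to optimal on the sample, and still lose more than $1/4$.

## 3 The SAA-Regularized Method and Its Error

### 3.1 The method

Following [6, 15], for $\epsilon>0$ let $(y^\epsilon,\gamma)$ solve the regularized LCP
$$0\le y_j\perp\epsilon y_j+\gamma-u_j\ge0\quad(j\le K+J),\qquad 0\le\gamma\perp1+\epsilon\gamma-\sum_jy_j\ge0.\tag{4}$$
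Its matrix is positive definite, so the solution is unique and continuous in $u$. Put $\phi^\epsilon(\xi,p):=\sum_{j=1}^Ky^\epsilon_j(\xi,p)m_j(p)$. The SAA-regularized problem is
$$\nu_{\epsilon,N}:=\max_{p\in P}f_N^\epsilon(p),\qquad f_N^\epsilon(p):=\mathbb E_N[\phi^\epsilon(\xi,p)],\tag{5}$$
with solution set $\mathcal P_{\epsilon,N}$. We write $\mathbb D(X,Y):=\sup_{x\in X}\operatorname{dist}(x,Y)$.

### 3.2 Convergence analysis: preliminaries

**Assumption 1** *All utilities are Borel measurable in $\xi$. For $1\le j\le K$ and $\xi\in\Xi$, the function $u_j(\xi,\cdot)$ is continuous and strictly decreasing. The function $U(\xi):=\max_{0\le j\le K}u_j(\xi,\underline p)$ is integrable.*

**Assumption 2** *There are constants $\bar U$, $0<\mu\le\Lambda$ and $\kappa\ge1$ with the following properties. First, $U\le\bar U$ on $\Xi$. Second, each $\xi$ has a number $\mu(\xi)\ge\mu$ such that*
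$$\mu(\xi)\le\frac{u_j(\xi,s)-u_j(\xi,t)}{t-s}\le\min\{\kappa\mu(\xi),\Lambda\}\qquad(1\le j\le K,\ \underline p_j\le s<t\le\bar p_j).$$

After removal of a null set, the hypotheses of (1) imply Assumption 1. They imply Assumption 2, with $\kappa=\Lambda/\mu$, if the Lipschitz modulus in [15] is bounded rather than only integrable. When each consumer has a single price coefficient, $\kappa=1$.

Assumption 1 is in force throughout Section 3. The letter $C$ denotes absolute constants, which may change from line to line. A statement holds with probability at least $1-\alpha$ if it holds on an event of that probability.

For the solution of (4), define
$$\theta:=1+\epsilon\gamma,\qquad z_j:=y_j^\epsilon/\theta\ \ (1\le j\le K),\qquad z_0:=1-\sum_{j=1}^Kz_j,\qquad w:=\sum_{j=0}^Kz_jm_j .$$
Thus $\phi^\epsilon=\theta w$. Let $p\vee c$ denote the componentwise maximum.

**Lemma 1**

*(i) We have $1\le\theta\le1+\epsilon U$, and $z$ is a probability vector supported on $A^{\epsilon\theta}$.*

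*(ii) Replacing $p$ by $p\vee c$ decreases neither $r(\xi,p)$ nor $\phi^\epsilon(\xi,p)$.*

*(iii) If $p\in P_+$ and $\rho\ge\epsilon\theta$, then $\bar r^\rho-\underline r^{\epsilon/(4K)}\le4K(\bar r^\rho-w)$.*

*Proof* By (4), $y^\epsilon_j=(u_j-\gamma)_+/\epsilon$ and $\sum_jy^\epsilon_j\le\theta$, with equality if $\gamma>0$.

(i) If $\gamma>0$, some $y^\epsilon_j$ is positive, so $\gamma\le U$. Every option has utility at most $\gamma+\epsilon\theta$. If $j\ge1$ and $z_j>0$, then $u_j>\gamma$. If $z_0>0$, then either a rival product has positive demand or $\gamma=0$. In both cases $u_0\ge\gamma$.

(ii) We have $r(\xi,p\vee c)\ge0$, and a best option with nonnegative margin remains best. This proves the claim for $r$. Next, $\gamma$ is the least $g\ge0$ with $\sum_j(u_j-g)_+\le\epsilon(1+\epsilon g)$, so raising prices cannot increase it. Hence the products with unchanged prices lose no demand, and the negative terms of $\phi^\epsilon$ disappear.

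(iii) Let $j$ attain $\underline r^{\epsilon/(4K)}$. By (i), all terms of $\bar r^\rho-w=\sum_kz_k(\bar r^\rho-m_k)$ are nonnegative. If $z_0\ge1/2$, the term $k=0$ is at least $(\bar r^\rho-m_j)/2$.

Otherwise some $k\ge1$ has $z_k>1/(2K)$, which means $u_k-\gamma>\epsilon\theta/(2K)$. Then $u_j-\gamma>\epsilon\theta/(4K)$, and so $z_j>1/(4K)$. For $j=0$ this holds because $u_0>0$ is then the utility of a rival product, whose demand is at most $\theta z_0$. The term $k=j$ gives the claim. □

By (ii), the maxima of $f$, $f_N$ and $f_N^\epsilon$ are attained on $P_+$, and $p\vee c\in\mathcal P_{\epsilon,N}$ whenever $p\in\mathcal P_{\epsilon,N}$.

### 3.3 Convergence analysis: the joint limit

The next proof combines the covering argument for semicontinuous integrands (see [1]) with successive discounts, as used in [15, Lemma 6]. Here the discounts do not depend on $\epsilon$.

**Theorem 1** *Under Assumption 1, with probability one,*
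$$\lim_{(\epsilon,N)\to(0,\infty)}\nu_{\epsilon,N}=\nu^*\qquad\text{and}\qquad\lim_{(\epsilon,N)\to(0,\infty)}\mathbb D(\mathcal P_{\epsilon,N},\mathcal P^*)=0 .$$

*Proof* All limits below are joint limits. By Lemma 1(i),
$$\sup_P|f_N^\epsilon-\mathbb E_N[w]|\le\epsilon\|\bar p-\underline p\|_\infty\mathbb E_N[U]\to0\quad\text{w.p.1}.$$
For $\epsilon\le\delta\le1$, the vector $z$ is supported on $A^{\rho_\delta}$, where $\rho_\delta(\xi):=\delta(1+U(\xi))$. Fix $\tau>0$.

*Upper bound.* Let $\omega_\delta(\xi):=2\max_j\sup_{|s-t|\le\delta}|u_j(\xi,s)-u_j(\xi,t)|$. If $\epsilon\le\delta$ and $\|q-p\|_\infty\le\delta$, then
$$w(\xi,q)\le g_{p,\delta}(\xi):=\delta+\bar r^{\rho_\delta+\omega_\delta}(\xi,p).$$
As $\delta\downarrow0$, $g_{p,\delta}\to r(\cdot,p)$ pointwise and boundedly. So each $p$ has a $\delta$ with $\mathbb E[g_{p,\delta}]\le f(p)+\tau$. Cover a nonempty closed set $F\subseteq P$ by finitely many of these neighborhoods, with centers in $F$. Apply the strong law to each, and let $\tau\downarrow0$ along a sequence. This gives
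$$\limsup\max_Ff_N^\epsilon\le\max_Ff\quad\text{w.p.1}.\tag{6}$$

*Lower bound.* Take $p^*\in\mathcal P^*\cap P_+$. Number the products so that $m_1(p^*)\ge\dots\ge m_k(p^*)>0$ and the other margins vanish. For $j\le k$ set $q_j=p_j^*-d_j$ with $0<d_j<\min\{\tau,m_j(p^*)\}$, and leave the other prices unchanged.

The gain $H_j:=u_j(\xi,q)-u_j(\xi,p^*)$ is positive and tends to zero with $d_j$. We can therefore choose $d_1,\dots,d_k$ in turn so that $\mathbb P(H_j\ge H_i)\le\tau/K^2$ for all $i<j\le k$.

Outside an event of probability at most $\tau$, if $r(\xi,p^*)$ is attained by a product $i\le k$, then $A(\xi,q)\subseteq\{1,\dots,i\}$. Also $\underline r^0(\xi,q)\ge0$ always. Hence $\mathbb E[\underline r^0(\xi,q)]\ge\nu^*-(1+R)\tau$.

Now $w(\xi,q)\ge\underline r^{\rho_\delta}(\xi,q)$ for $\epsilon\le\delta$, and the right side tends to $\underline r^0(\xi,q)$ as $\delta\downarrow0$. The strong law gives $\liminf\nu_{\epsilon,N}\ge\nu^*$ w.p.1.

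Taking $F=P$ in (6) proves the first assertion. If $F_n:=\{p\in P:\operatorname{dist}(p,\mathcal P^*)\ge1/n\}$ is nonempty, then $\max_{F_n}f<\nu^*$. By (6), $\mathcal P_{\epsilon,N}$ eventually avoids $F_n$, for every $n$. □

### 3.4 Convergence analysis: the sampling error

We first approximate the functions $r(\cdot,p)$ from one side. One-sided rounding is used in [7] to prove SAA consistency for a different pricing problem. In our construction the grid for each price depends on the prices already rounded.

**Lemma 2** *For every integer $M\ge1$ there is a set $Q\subseteq P_+$ with $|Q|\le(e(M+1)^3)^K$ such that each $p\in P_+$ has a $q\in Q$ with*
$$\mathbb E\big[(r(\xi,p)-r(\xi,q))_+\big]\le2R/M .$$

*Proof* Let $h=R/M$ and $b_j=\lfloor m_j(p)/h\rfloor\in\{0,\dots,M\}$. We choose the $q_j$ in order of decreasing $b_j$, and by increasing index among equal $b_j$. When product $j$ is reached, define
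$$V_j(\xi):=\max\{u_k(\xi,q_k):b_k>b_j\}\qquad(\max\emptyset=-\infty),$$
$$E_j(t):=\{\xi:\ u_j(\xi,t)>V_j(\xi),\ \ u_k(\xi,q_k)\le V_j(\xi)\text{ for all }k<j\text{ with }b_k=b_j\}.$$
The function $F_j(t):=\mathbb P(E_j(t))$ is nonincreasing and right-continuous. Set
$$n_j:=\lceil KMF_j(p_j)\rceil,\qquad q_j:=\min\{t\in[c_j+b_jh,\bar p_j]:F_j(t)\le n_j/(KM)\}.$$
Then
$$c_j+b_jh\le q_j\le p_j,\qquad\mathbb P\big(E_j(q_j)\setminus E_j(p_j)\big)\le\frac1{KM}.\tag{7}$$

*Counting.* By induction, $q$ is determined by the integer vectors $b$ and $n$. The sets $E_j(q_j)$ with a common value of $b_j$ are disjoint. Hence $\sum_jF_j(p_j)\le M+1$ and $\sum_jn_j\le K+KM(M+1)$. There are at most
$$\binom{K(M^2+M+2)}{K}\le(e(M+1)^2)^K$$
such vectors $n$, and at most $(M+1)^K$ vectors $b$.

*Approximation.* Suppose $r(\xi,q)<r(\xi,p)-h$, and let $i\in A(\xi,p)$ attain $r(\xi,p)$. Then $i\ge1$. By (7), no product $k$ with $b_k\ge b_i$ lies in $A(\xi,q)$. In particular $i\notin A(\xi,q)$. Since $u_i(\xi,q)\ge u_i(\xi,p)\ge u_0(\xi)$, also $0\notin A(\xi,q)$.

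Let $b'<b_i$ be the largest value of $b_j$ on $A(\xi,q)$. Some product with $b_j=b'$ satisfies $u_j(\xi,q_j)>V_j(\xi)$. Take the first such $j$, so that $\xi\in E_j(q_j)$. On the other hand,
$$u_j(\xi,p_j)\le u_i(\xi,p_i)\le u_i(\xi,q_i)\le V_j(\xi),$$
so $\xi\notin E_j(p_j)$. By (7), such $\xi$ have total probability at most $1/M$. The expectation is therefore at most $h+R/M$. □

Example 1 shows that we cannot use every nearly optimal price of the sample problem. We single out prices that are fixed by ties in the sample. That sample-determined prices generalize is the idea behind sample compression [12] and its uses in pricing [9, 16].

**Definition 1** Let $I\subseteq\{1,\dots,N\}$ and $T\subseteq\{1,\dots,K\}$. A vector $p\in P_+$ is *tight for $(I,T)$* if $p_j=\bar p_j$ for $j\notin T$, and there are a bijection $i:T\to I$ and a linear order $\prec$ on $\{0,\dots,K\}$ such that, for each $j\in T$, the set $A(\xi^{i(j)},p)$ contains $j$ and some $k\prec j$. We call $p$ *tight* if this holds for some $(I,T)$.

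Given $p\in P_+$, we compute $\tilde p=\mathrm{Up}(p)$ in one pass. Number the products so that $m_1(p)\le\dots\le m_K(p)$. For $j=1,\dots,K$ set
$$v^-_{ij}:=\max_{0\le k<j}u_k(\xi^i,\tilde p),\qquad v^+_{ij}:=\max_{j<k\le K}u_k(\xi^i,p),\qquad I_j:=\{i:u_j(\xi^i,p_j)\ge v^-_{ij}>v^+_{ij}\},$$
$$\tilde p_j:=\max\{t\in[p_j,\bar p_j]:u_j(\xi^i,t)\ge v^-_{ij}\text{ for all }i\in I_j\}.$$
This requires solving at most $NK$ monotone scalar equations.

**Lemma 3**

*(i) The vector $\mathrm{Up}(p)$ is tight, and $f_N(\mathrm{Up}(p))\ge f_N(p)$.*

*(ii) For each $(I,T)$ there is a Borel function $p^{I,T}$ of $(\xi^i)_{i\in I}$, with values in $P_+$, that equals every vector tight for $(I,T)$.*

*Proof* (i) We claim that step $j$ does not lower the largest index among the best options of any sampled consumer $i$. If that index is not $j$, the option stays best. Suppose it is $j$. If $v^+_{ij}\ge v^-_{ij}$, some option with index at least $j$ is best after the step. Otherwise $i\in I_j$, and $j$ stays best. This proves the claim.

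The initial margins are nondecreasing in the index, and no price falls. Hence $r(\xi^i,\tilde p)\ge r(\xi^i,p)$ for all $i$.

Let $T=\{j:\tilde p_j<\bar p_j\}$. For $j\in T$, some $i=i(j)\in I_j$ has $u_j(\xi^i,\tilde p_j)=v^-_{ij}>v^+_{ij}$. Later steps only make larger indices less attractive. So $j$ is the largest element of $A(\xi^{i(j)},\tilde p)$, and this set also contains a smaller one. In particular $i(\cdot)$ is injective, and $\tilde p$ is tight.

(ii) We adapt the counting argument of Demange and Gale [8] for matching markets. Let $p$ and $q$ be tight for $(I,T)$, with bijections $i$ and $i'$. Suppose $D:=\{j:q_j>p_j\}$ is nonempty. Clearly $D\subseteq T$. For $j\in D$, any option $k\notin D$, and $\xi=\xi^{i'(j)}$,
$$u_j(\xi,p)>u_j(\xi,q)\ge u_k(\xi,q)\ge u_k(\xi,p).$$
Thus $A(\xi^{i'(j)},p)\subseteq D$. The product that $i$ matches to this consumer lies in $A(\xi^{i'(j)},p)$, so $i'(D)\subseteq i(D)$. Both sets have $|D|$ elements, so they are equal.

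It follows that $A(\xi^{i(j)},p)\subseteq D$ for all $j\in D$. This contradicts Definition 1 for the first element of $D$ in the order belonging to $p$. Hence $q\le p$, and by symmetry $q=p$.

For a fixed bijection and order, a tight vector is found by solving
$$u_j(\xi^{i(j)},p_j)=\max_{k\prec j}u_k(\xi^{i(j)},p),\qquad j\in T,$$
in that order. Each root is unique and Borel measurable where it exists. This gives finitely many Borel candidates. Let $p^{I,T}$ be the tight one, or $\bar p$ if none is tight. □

From now on, $\alpha\in(0,1)$ and
$$a:=\frac{K+\log(1/\alpha)}{N}.$$
Let $\mathcal F$ be the set of Borel functions $g:\Xi\to[0,R]$ such that $g\le r(\cdot,p)$ for some $p\in P_+$.

The next lemma uses standard chaining and Bernstein's inequality [5]. Its main point is that, for a nearly optimal $g$, the one-sided approximation of Lemma 2 is automatically two-sided.

**Lemma 4** *Let $\mathcal G\subseteq\mathcal F$ be finite, nonempty and nonrandom. With probability at least $1-\alpha$,*
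$$\nu^*-\mathbb E[g]\le2(\nu^*-\mathbb E_N[g])+CR\Big(\sqrt a+\frac{\log|\mathcal G|}{N}\Big)$$
*for all $g\in\mathcal G$ and all $g=r(\cdot,p)$ with $p$ tight.*

*Proof* Divide all functions by $R$, so that they take values in $[0,1]$. We may assume $a<1$, since otherwise the claim is trivial. Then $N>K$. We use Bernstein's inequality in this form: for a fixed $\psi$ with $|\psi|\le1$, $x>0$ and $n\le N$, with probability at least $1-e^{-x}$,
$$\frac1N\sum_{i=1}^n(\psi(\xi^i)-\mathbb E\psi)\le\sqrt{\frac{2x\,\mathbb E|\psi|}N}+\frac{2x}N.\tag{8}$$

*The chain.* Let $L=\lceil\log_2(1/a)\rceil$. For $0\le l\le L$, let $Q_l$ be given by Lemma 2 with $M=2^l$. Then $\log|Q_l|\le4K(l+1)$. Put
$$x_l:=8K(l+1)+l+2+\log(1/\alpha)\le10(l+1)Na .$$
Apply (8) with $x_0$ to each $r(\cdot,q)$, $q\in Q_0$. For $l\ge1$, apply it with $x_l$ to each $r(\cdot,q)-r(\cdot,q')$, $(q,q')\in Q_l\times Q_{l-1}$. The total failure probability is at most $\alpha\sum_{l\ge0}e^{-l-2}\le\alpha/2$.

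*The last link.* Call $g$ a candidate if $g\in\mathcal G$ or $g=r(\cdot,p^{I,T})$ for some $(I,T)$ with $|I|=|T|$. By Lemma 3(ii), it suffices to treat candidates. They are indexed by a nonrandom set of size at most $n_0:=|\mathcal G|+(2eN/K)^K$.

Apply (8) with $x:=\log(2n_0|Q_L|/\alpha)$ to each $g-r(\cdot,q)$, where $g$ is a candidate and $q\in Q_L$. When $g=r(\cdot,p^{I,T})$, condition on $(\xi^i)_{i\in I}$ and apply (8) to the other observations. The omitted terms contribute at most $2K/N$. The failure probability is again at most $\alpha/2$.

Both $(L+1)^3a$ and $(K/N)\log(2eN/K)$ are at most $C\sqrt a$. Therefore
$$x/N\le C\sqrt a+\log|\mathcal G|/N.\tag{9}$$

*Summation.* Suppose all these inequalities hold. Let $g$ be a candidate and put $\Delta:=\nu^*-\mathbb Eg\ge0$. By Lemma 2, there are $g_l=r(\cdot,q_l)$ with $q_l\in Q_l$ and $\mathbb E(g-g_l)_+\le2^{1-l}$. Since $\mathbb Eg_l\le\nu^*$,
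$$\mathbb E|g-g_l|=2\,\mathbb E(g-g_l)_++\mathbb Eg_l-\mathbb Eg\le4\cdot2^{-l}+\Delta .$$
Hence $\mathbb E|g_l-g_{l-1}|\le12\cdot2^{-l}+2\Delta$ and $\mathbb E|g-g_L|\le4a+\Delta$. Writing $g=g_0+\sum_{l=1}^L(g_l-g_{l-1})+(g-g_L)$, we obtain
$$\begin{aligned}\mathbb E_Ng-\mathbb Eg&\le C\sum_{l=0}^L\Big(\sqrt{(2^{-l}+\Delta)(l+1)a}+(l+1)a\Big)+\sqrt{\frac{2x(4a+\Delta)}N}+\frac{2(x+K)}N\\&\le C\sqrt a+C\sqrt\Delta\Big(\sqrt{(L+1)^3a}+\sqrt{x/N}\Big)+C(L+1)^2a+Cx/N\\&\le\frac\Delta2+C\big(\sqrt a+(L+1)^3a+x/N\big).\end{aligned}$$
Finally, substitute this into $\Delta=(\nu^*-\mathbb E_Ng)+(\mathbb E_Ng-\mathbb Eg)$ and use (9). □

**Theorem 2** *Under Assumption 1, with probability at least $1-\alpha$, we have $|\nu_N-\nu^*|\le CR\sqrt a$ and*
$$\nu^*-f(\mathrm{Up}(p))\le2(\nu_N-f_N(p))+CR\sqrt a\qquad\text{for all }p\in P_+ .$$

*Proof* Replacing $\alpha$ by $\alpha/2$ changes only the constants. Hoeffding's inequality at a fixed $p^*\in\mathcal P^*\cap P_+$ gives
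$$\nu_N\ge f_N(p^*)\ge\nu^*-CR\sqrt a .$$
Lemma 4 with $\mathcal G=\{0\}$ and Lemma 3(i) give, for all $p\in P_+$,
$$0\le\nu^*-f(\mathrm{Up}(p))\le2(\nu^*-f_N(p))+CR\sqrt a .$$
Taking $p$ to maximize $f_N$ yields $\nu_N\le\nu^*+CR\sqrt a$. The two displays together give the second assertion. □

### 3.5 Convergence analysis: the regularization error and the total error

For quasi-linear utilities, approximate choices can be made exact by giving larger discounts on more profitable options. This idea is attributed to Nisan in [2]. With unequal slopes we let the discounts grow geometrically, and we first merge nearby margins to limit that growth. Recall $\beta$ from (2).

**Lemma 5** *Suppose Assumption 2 also holds. For every $\epsilon>0$, every sample and every $p\in P_+$, the construction below gives $q=\mathrm{Down}(p)\in P_+$ with*
$$\mathbb E_N[\underline r^{2\epsilon}(\xi,q)]\ge\mathbb E_N[\bar r^{2\epsilon}(\xi,p)]-5\beta(\epsilon/\mu).$$

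*Proof* Put $\eta=\epsilon/\mu$ and $X(\xi)=\bar r^{2\epsilon}(\xi,p)$. Let $s$ attain the minimum in (2).

*Merging.* Start with the distinct values of $m_0(p),\dots,m_K(p)$ as thresholds. At each stage, round $X$ down to the nearest threshold. Suppose the current thresholds are $0=\lambda_0<\dots<\lambda_k$ with $k>s$. Let $\pi_t$ be the fraction of the sample rounded to $\lambda_t$.

Deleting $\lambda_t$ lowers the mean of the rounded variable by $\pi_t(\lambda_t-\lambda_{t-1})$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^k\sqrt{\pi_t(\lambda_t-\lambda_{t-1})}\le\sqrt R .$$
So some deletion costs at most $R/k^2$. Make the cheapest deletion, and repeat until at most $s$ positive thresholds remain. The total cost is at most $R\sum_{k=s+1}^Kk^{-2}$.

*Discounting.* For the final thresholds, let $t(j):=\max\{t:\lambda_t\le m_j(p)\}$. Set
$$d_t:=5\eta G_t,\qquad q_j:=\max\{c_j,\ p_j-d_{t(j)}\}.$$
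Note that $d_t=\kappa d_{t-1}+5\eta$.

Fix $\xi$, let $j\in A^{2\epsilon}(\xi,p)$ attain $X(\xi)$, and put $t=t(j)$. The rounded value of $X(\xi)$ is $\lambda_t$. We claim that $\underline r^{2\epsilon}(\xi,q)\ge\lambda_t-d_s$.

This is clear if $\lambda_t\le d_s$. Otherwise $t\ge1$ and $q_j=p_j-d_t$. Every option $k$ with $t(k)<t$ then satisfies
$$u_j(\xi,q)-u_k(\xi,q)\ge-2\epsilon+\mu(\xi)d_t-\kappa\mu(\xi)d_{t-1}\ge3\epsilon ,$$
so $k\notin A^{2\epsilon}(\xi,q)$. Every other option has margin at least $\lambda_t-d_s$ at $q$. This proves the claim. The total loss is at most $5\eta G_s+R\sum_{k=s+1}^Kk^{-2}\le5\beta(\eta)$. □

We can now prove the main error bound. It covers inexact solutions of (5) through the optimality gap
$$\zeta(p):=\nu_{\epsilon,N}-f_N^\epsilon(p),$$
which vanishes on $\mathcal P_{\epsilon,N}$.

**Theorem 3** *Suppose Assumptions 1 and 2 hold and $\epsilon\bar U\le1/2$. Put $B:=\beta(\epsilon/\mu)+\epsilon\bar UR$. With probability at least $1-\alpha$, the following hold for all $p\in P_+$:*
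$$|\nu_{\epsilon,N}-\nu^*|\le CR\sqrt a+5B,\tag{10}$$
$$\nu^*-f\big(\mathrm{Up}(\mathrm{Down}(p))\big)\le C\big(R\sqrt a+B+\zeta(p)\big),\tag{11}$$
$$\nu^*-f(p)\le C\Big(R\sqrt a+K\big(B+\zeta(p)\big)+\frac{RK}{N}\log\Big(1+\frac{8K\Lambda R}{\epsilon}\Big)\Big).\tag{12}$$

*Proof* Write $\beta=\beta(\epsilon/\mu)$. By Lemma 1(i), on $P_+$ both $r$ and $w$ lie between $\underline r^{2\epsilon}$ and $\bar r^{2\epsilon}$, and $w\le\phi^\epsilon\le w+\epsilon\bar UR$. For $q=\mathrm{Down}(p)$, Lemma 5 therefore gives
$$\min\{f_N(q),f_N^\epsilon(q)\}\ge\mathbb E_N[\bar r^{2\epsilon}(\xi,p)]-5\beta\ge\max\{f_N(p),f_N^\epsilon(p)\}-5B.\tag{13}$$
Hence, for every sample,
$$|\nu_{\epsilon,N}-\nu_N|\le5B,\qquad\nu_N-f_N(q)\le\zeta(p)+10B.\tag{14}$$
Theorem 2, applied with $\alpha/2$, now gives (10) and (11).

To prove (12), note that (13) implies $\mathbb E_N[\bar r^{2\epsilon}(\xi,p)]\le\nu_{\epsilon,N}+5\beta$. Also $\mathbb E_N[w(\xi,p)]\ge\nu_{\epsilon,N}-\zeta(p)-\epsilon\bar UR$. These two means differ by at most $5B+\zeta(p)$. With $\rho:=\epsilon/(4K)$, Lemma 1(iii) yields
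$$\mathbb E_N[\underline r^{\rho}(\xi,p)]\ge\nu_{\epsilon,N}-5K\big(5B+\zeta(p)\big).\tag{15}$$

Let $h:=\epsilon/(8K\Lambda)$ and $\Gamma:=P_+\cap(c+h\mathbb Z^K)$, so that $|\Gamma|\le(1+R/h)^K$. For $p'\in\Gamma$, the function $g_{p'}:=\underline r^{\rho/2}(\cdot,p')$ belongs to $\mathcal F$.

Round $p$ down to $p'\in\Gamma$. Each utility rises by an amount in $[0,\rho/2]$, so
$$A(\xi,p)\subseteq A^{\rho/2}(\xi,p')\subseteq A^\rho(\xi,p).$$
Each margin falls by at most $\min\{h,R\}\le\min\{\epsilon/\mu,R\}\le\beta$. Consequently
$$\underline r^\rho(\cdot,p)-\beta\le g_{p'}\le r(\cdot,p).$$
Apply Lemma 4 to $\mathcal G=\{g_{p'}:p'\in\Gamma\}$ with $\alpha/2$. It gives
$$\nu^*-f(p)\le\nu^*-\mathbb E[g_{p'}]\le2\big(\nu^*-\mathbb E_N[\underline r^\rho(\xi,p)]+\beta\big)+CR\Big(\sqrt a+\frac{\log|\Gamma|}N\Big).$$
Combining this with (15) and (10) proves (12). □

Since $\beta(\eta)\le G_K\eta$, the bound (12) gives a rule for choosing $\epsilon$.

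**Corollary 1** *Suppose Assumptions 1 and 2 hold. Let $\epsilon_N=o(N^{-1/2})$ and $\log(1/\epsilon_N)=o(N^{1/2})$, for example $\epsilon_N=1/N$. For all sufficiently large $N$, with probability at least $1-\alpha$, every $p\in\mathcal P_{\epsilon_N,N}$ satisfies*
$$\nu^*-f(p\vee c)\le CR\sqrt{\frac{K+\log(1/\alpha)}{N}} .$$
*The threshold on $N$ depends only on $K,R,\bar U,\mu,\Lambda,\kappa$ and the sequence $\{\epsilon_N\}$.*

**Remark 1** The inequalities $\frac1{s+1}-\frac1{K+1}\le\sum_{k=s+1}^Kk^{-2}\le\frac2{s+1}$ and the definition (2) show three regimes.

- If $\eta G_K\le R/K^2$, then $\beta(\eta)=(1+\kappa+\dots+\kappa^{K-1})\eta$.
- If $\kappa=1$, then $\beta(\eta)$ has order $\min\{K\eta,\sqrt{R\eta},R\}$.
- If $\kappa>1$ is fixed, then $\sup_K\beta(\eta)$ has order $R/\log(R/\eta)$ as $\eta\downarrow0$, with constants depending on $\kappa$.

By Example 3 below, all three are attained. Thus unequal price slopes slow the best rate that is uniform in $K$ from $\sqrt\epsilon$ to $1/\log(1/\epsilon)$.

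## 4 Examples: Sharpness of the Bounds

In both examples, $J=0$ and $\underline p=c=0$.

**Example 2 (sampling error)** This is a standard two-point construction with Assouad's argument [18]. A lower bound of the same order for independent values is in [17].

Let $N\ge K$ and $P=[0,1]^K$, so $R=1$. A consumer is a pair $(j,v)$ with $1\le j\le K$ and $v\in\{1/2,1\}$. Her utilities are $u_j=v-p_j$ and $u_k=-1-p_k$ for $k\ne j$. For $\sigma\in\{-1,1\}^K$ and $0\le\vartheta\le1/3$, let
$$\mathbb P(j,1)=\frac{1+\sigma_j\vartheta}{2K},\qquad\mathbb P(j,1/2)=\frac{1-\sigma_j\vartheta}{2K}.$$

*The optimal value.* Take $\vartheta=0$, so $\nu^*=1/2$. Let $S_j$ be the number of sampled pairs $(j,1)$ minus the number of sampled pairs $(j,1/2)$. Then
$$\nu_N=\frac12+\frac1{2N}\sum_j(S_j)_+ .$$
Each $S_j$ is symmetric, with $\mathbb ES_j^2=N/K$ and $\mathbb ES_j^4\le4(N/K)^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{N/K}$. By (14),
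$$\lim_{\epsilon\downarrow0}\mathbb E[\nu_{\epsilon,N}]-\nu^*=\mathbb E[\nu_N]-\nu^*\ge\tfrac18\sqrt{K/N}.$$

*Any pricing rule.* Take $\vartheta=\frac13\sqrt{K/N}$. Product $j$ loses at least $\vartheta/(2K)$ if $\sigma_j=1$ and $p_j\le1/2$, or if $\sigma_j=-1$ and $p_j>1/2$.

Changing one sign $\sigma_j$ changes the law of the sample by a Kullback–Leibler divergence of at most $3N\vartheta^2/K=1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. So for uniformly random $\sigma$, any rule errs on product $j$ with probability at least $1/4$. Hence, for some $\sigma$, its expected loss is at least $\frac1{24}\sqrt{K/N}$.

**Example 3 (regularization error)** Fix $K,R,\mu,\kappa$ and $\epsilon$ with $\epsilon\kappa\mu R\le1/2$. Put $\eta=\epsilon/\mu$ and $\beta=\beta(\eta)$. We construct an instance satisfying Assumptions 1 and 2, with $\bar U=\kappa\mu R$ and $\Lambda=\kappa\mu$, such that
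$$\nu^*-\lim_{N\to\infty}\nu_{\epsilon,N}\ge\beta/176\quad\text{w.p.1}.\tag{16}$$

Let $k\le K$ be a positive integer, to be chosen below. Set $\bar p_j=R\min\{j/k,1\}$ and write $d_j=\bar p_j-p_j$. There are $k$ consumer types. Type $k$ has probability $1/2+1/(2k)$, and every other type has probability $1/(2k)$. Type $t$ has utilities
$$u_j=\kappa\mu d_j\ \ (1\le j<t),\qquad u_t=\mu d_t,\qquad u_j=-1-\mu p_j\ \ (j>t).$$
At $p=\bar p$, type $t$ pays $\bar p_t$, which is the most she can pay. So $\nu^*$ is the mean of $\bar p_t$. Since there are finitely many types, $\nu_{\epsilon,N}\to\nu_\epsilon:=\max_P\mathbb E[\phi^\epsilon]$ w.p.1.

*Analysis of Example 3.* Fix $p$ and a type $t$. If $\gamma>0$, then $z_0=0$, and $\gamma<u_j\le\kappa\mu d_j$ whenever $z_j>0$. In all cases, therefore, $\epsilon\gamma R\le\frac12\sum_{j\ge1}z_jd_j$. Since $\phi^\epsilon\le w+\epsilon\gamma R$,
$$\bar p_t-\phi^\epsilon\ge(1-z_t)\frac Rk+\frac{z_td_t}2.\tag{17}$$

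Call type $t$ captured if $z_t\ge3/4$. In that case $u_t-\gamma\ge\frac34\epsilon\theta$, while $u_j-\gamma\le\frac14\epsilon\theta$ for $1\le j<t$. Hence $d_t\ge\eta/2$, and $d_t\ge\kappa d_j+\eta/2$ for all $1\le j<t$.

If $s$ types are captured, including type $k$, then $d_k\ge\eta G_s/2$. By (17), the expected loss is then at least
$$\frac3{32}\eta G_s+\frac{R(k-s)}{8k^2}.$$
If type $k$ is not captured, the expected loss is at least $R/(8k)$, which is the same expression with $s=0$. Thus
$$\nu^*-\nu_\epsilon\ge\frac1{11}\min_{0\le s\le k}\Big\{\eta G_s+\frac{R(k-s)}{k^2}\Big\}.\tag{18}$$

Let $s_0$ be the largest $s\le K$ with $\eta G_s<\beta/2$, and put $\Sigma:=\sum_{i=s_0+1}^Ki^{-2}$. By (2), $R\Sigma>\beta/2$, so $s_0<K$. Choose $k=\min\{K,2s_0+1\}$. We claim that $\Sigma\le8(k-s_0)/k^2$.

- If $k=K$, then $\Sigma\le(k-s_0)/(s_0+1)^2\le4(k-s_0)/k^2$.
- If $k=2s_0+1$, then $\Sigma\le2/(s_0+1)\le8(k-s_0)/k^2$.

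So the expression minimized in (18) exceeds $\beta/16$ for $s\le s_0$. For $s>s_0$ it is at least $\beta/2$. This proves (16).

**Remark 2** The term $\epsilon\bar UR$ is also needed in (10). Suppose $\bar U\ge2\mu R$, $\epsilon\le\bar U/4$ and $\epsilon\bar U\le1/2$. Take $K=1$, $J=0$, $c=0$, $P=[0,R]$ and one consumer type with $u_1=\bar U-\mu p_1$. Then $\nu^*=R$. At $p_1=R$, the solution of (4) is $y_1^\epsilon=(1+\epsilon u_1)/(1+\epsilon^2)$, and so $\nu_{\epsilon,N}-\nu^*\ge\epsilon\bar UR/5$.

## 5 Conclusion

For prices in a box and integrable utilities that are continuous and strictly decreasing in price, the SAA-regularized method converges however $\epsilon\downarrow0$ and $N\to\infty$ are related. Its sampling error has order $R\sqrt{K/N}$, even when sample averages do not converge uniformly. With the bounds on utilities and slopes in Assumption 2, each term of our error bound for the optimal value has the correct worst-case order. The same bound holds for the true profit of the corrected prices.

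We do not know whether the factor $K$ multiplying $B$ in (12), the bound for uncorrected prices, is necessary. Our results concern solutions of (5) that are globally optimal, or optimal up to a gap. The convergence of stationary points, raised in [15], is not addressed here.

## References

1. Artstein, Z., Wets, R.J-B.: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Anal. 2, 1–17 (1995)
2. Balcan, M.-F., Blum, A., Hartline, J.D., Mansour, Y.: Mechanism design via machine learning. In: Proc. FOCS (2005)
3. Balcan, M.-F., Sandholm, T., Vitercik, E.: Generalization guarantees for multi-item profit maximization: pricing, auctions, and randomized mechanisms. arXiv:1705.00243
4. Berry, S.T., Pakes, A.: The pure characteristics demand model. Int. Econ. Rev. 48, 1193–1225 (2007)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
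6. Chen, X., Sun, H., Wets, R.J-B.: Regularized mathematical programs with stochastic equilibrium constraints: estimating structural demand models. SIAM J. Optim. 25, 53–75 (2015)
7. Chen, Z., Sturt, B., Xie, W.: The blessing of strategic customers in personalized pricing. arXiv:2408.08738
8. Demange, G., Gale, D.: The strategy structure of two-sided matching markets. Econometrica 53, 873–888 (1985)
9. Hsu, J., Morgenstern, J., Rogers, R., Roth, A., Vohra, R.: Do prices coordinate markets? arXiv:1511.00925
10. Jiang, J., Chen, X.: Pure characteristics demand models and distributionally robust mathematical programs with stochastic complementarity constraints. Math. Program. (2023). arXiv:2102.04933
11. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)
12. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Manuscript, University of California, Santa Cruz (1986)
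13. Morgenstern, J., Roughgarden, T.: Learning simple auctions. In: Proc. COLT (2016)
14. Pang, J.-S., Su, C.-L., Lee, Y.-C.: A constructive approach to estimating pure characteristics demand models with pricing. Oper. Res. 63, 639–659 (2015)
15. Sun, H., Su, C.-L., Chen, X.: SAA-regularized methods for multiproduct price optimization under the pure characteristics demand model. Math. Program. 165, 361–389 (2017). Numbering follows the manuscript of January 25, 2017
16. Syrgkanis, V.: A sample complexity measure with applications to learning optimal auctions. arXiv:1704.02598
17. Teng, Y., Wang, Y.: Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284
18. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
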